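# Worst-Case Regret of Bin Halving in Utility Elicitation: A Correction with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A divisible resource is to be shared among $n\ge2$ agents whose nondecreasing utility functions are known only at sampled points. Agent $i$'s utility ranges from $0$ to $\varepsilon_i$. Boutilier, Das, Kephart, Tesauro and Walsh state that their halving procedure brings minimax regret down to $\frac12\max_i\varepsilon_i$ within $2n(n-1)$ queries per agent. We show that this statement is false, already for two agents, and give a short proof of the correct one. The best worst-case guarantee obtainable from finitely many queries is the smaller of the largest $\varepsilon_i$ and the sum of the others, and halving attains it within the stated budget. We also show that $O(n)$ queries per agent suffice if only selected bins are halved, and that $\Omega(n)$ are needed in the worst case when the $\varepsilon_i$ are equal and positive.

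## 1 Introduction

A self-managing computing system has to divide its resources among components whose needs are costly to assess. In the model of Boutilier et al. [1], a *provisioner* shares one unit of resource among $n$ *workload managers (WMs)*. It learns their nondecreasing utility functions one point at a time, and it judges an allocation by its worst-case loss over all functions that fit the answers.

The main worst-case result of [1] concerns the *halving procedure*, which repeatedly bisects every interval between consecutive samples. Let $\varepsilon_i$ be the *utility gap* of WM $i$, the amount it gains from having everything instead of nothing. Proposition 1 of [1] says that some utility functions keep minimax regret at or above $\frac12\max_i\varepsilon_i$ after any finite number of queries. Proposition 2 of [1] says that halving always reaches this level within $2n(n-1)$ queries per WM. Neither is accompanied by a proof.

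**The second statement is false, so it cannot be proved as printed.** What we prove is the claim the two propositions make together, that halving reaches the best possible worst-case regret within this budget. For $n\ge2$ the correct level is

$$\rho=\min\Big\{\max_i\varepsilon_i,\ \sum_i\varepsilon_i-\max_i\varepsilon_i\Big\}.$$

This is exact for every vector of gaps, so no smaller guarantee in terms of the gaps is true. Each direction takes a few lines and uses no outside result.

Section 2 describes the idea and its sources, and Section 3 fixes the model. Section 4 contains the counterexample and the whole proof of the corrected result. Section 5, which that proof does not need, examines how many queries are required. Section 6 closes with some open questions.

## 2 Viewing Utility Elicitation as Rounding

Rounding a WM's share up to a sampled point cannot hurt that WM, and it makes the WM's utility known. The extra resource can be found by giving nothing to the WM with the largest share, at a cost of at most one utility gap.

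This device is due to Dobzinski and Nisan [2, Lemmas 3.2 and 3.7], whose work is the closest to ours. They apply it to $n^2$ equal bundles to obtain half of the optimal welfare in a multi-unit auction. They do not discuss regret, but their argument adapts directly to give regret at most $\max_i\varepsilon_i$ on a uniform grid of quadratic size. Our upper bound uses their idea, and its rounding step is about as short as theirs. We replace their averaging estimate with an integer count, which gives the exact number of equal bins required, $(n-1)(n-2)$. None of the integer programs or regret algorithms of [1] is used.

Step functions are proposed as hard instances in [1], and steps whose locations add up to the total supply appear in [2, Section 4]. Our Propositions 1 and 3 use instances of this kind. Proposition 5 uses the standard adversary technique of changing a function where it has not been queried.

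Patrascu et al. [3] give a faster regret algorithm and new query heuristics for the model of [1]. A related allocation problem with expensive evaluations is studied by ten Eikelder and van Amerongen [4]. We know of no earlier correction of the halving bound, nor of an earlier statement of the value $\rho$ or the query bounds of Section 5.

## 3 Minimax Regret

We work in the setting of the worst-case analysis in [1, Section 5].

### 3.1 Sampled Utility Curves

There are $n\ge2$ WMs. (A single WM can be given everything, with no regret.) The set $A$ of *allocations* consists of the vectors $\mathbf a=\langle a_1,\dots,a_n\rangle$ with $a_i\ge0$ and $\sum_i a_i\le1$. WM $i$ has a nondecreasing utility function $u_i:[0,1]\to\mathbf R$ with $u_i(0)=0$ and $u_i(1)=\varepsilon_i$. The *value* of $\mathbf a$ is

$$V(\mathbf a,\mathbf u)=\sum_i u_i(a_i).$$

Number the WMs so that WM 1 has the largest gap, and put

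$$\varepsilon=\varepsilon_1,\qquad \sigma=\sum_{i\ge2}\varepsilon_i,\qquad \rho=\min\{\varepsilon,\sigma\}.$$

A *query* reveals one value of one $u_i$. The provisioner knows $u_i$ on a finite *sample set* $S_i$ containing $0$ and $1$, whose points cut $[0,1]$ into *bins*. A utility vector $\mathbf v$ is *feasible* if each $v_i$ is nondecreasing and agrees with $u_i$ on $S_i$. Let $U$ be the set of feasible vectors.

### 3.2 Max Regret and Minimax Regret

**Definition** The *max regret* of an allocation $\mathbf a$ and the *minimax regret* of the samples are

$$MR(\mathbf a)=\sup_{\mathbf b\in A,\ \mathbf v\in U}\big[V(\mathbf b,\mathbf v)-V(\mathbf a,\mathbf v)\big],\qquad MMR(U)=\inf_{\mathbf a\in A}MR(\mathbf a).$$

An allocation $\mathbf p$ is *pointwise* if $p_i\in S_i$ for every $i$. There are finitely many such allocations, and each has the same value under all feasible vectors. We write $\mathbf p^*$ for one of greatest value.

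## 4 Elicitation Strategies

We first give a lower bound that applies to every strategy, and then show that halving meets it. Below, $\mathbb 1[\cdot]$ is the indicator of a condition.

### 4.1 A Limit on All Strategies

**Proposition 1** *For every vector of gaps there are utility functions such that $MMR(U)\ge\rho$ for all finite sample sets.*

**Proof** Let $u_1(x)=\varepsilon\,\mathbb 1[x=1]$, and let $u_i(x)=\varepsilon_i\,\mathbb 1[x>0]$ for $i\ge2$. Fix sample sets and an allocation $\mathbf a$. WM 1 has positive utility only if the others get nothing, so $V(\mathbf a,\mathbf u)\le\max\{\varepsilon,\sigma\}$.

Choose $t<1$ larger than every point of $S_1\cup\{a_1\}$ other than $1$. Obtain $\mathbf v$ from $\mathbf u$ by replacing $u_1$ with $\varepsilon\,\mathbb 1[x\ge t]$. This changes neither the samples nor the value of $\mathbf a$. Under $\mathbf v$, giving $t$ to WM 1 and dividing $1-t$ equally among the others has value $\varepsilon+\sigma$. Hence

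$$MR(\mathbf a)\ge\varepsilon+\sigma-\max\{\varepsilon,\sigma\}=\rho.\qquad\blacksquare$$

With equal positive gaps, $\rho=\varepsilon$. This proves Proposition 1 of [1] with twice the stated bound, and it refutes Proposition 2 of [1]. For a concrete case, query two WMs at $\frac14,\frac12,\frac34,1$. If the first answers $0,0,0,1$ and the second answers $1,1,1,1$, then every allocation has max regret at least $1$, while the claimed bound is $\frac12$.

Requiring continuous, strictly increasing utilities does not restore the claim. Take equal gaps, and replace each function $f$ in the proof by $(1-\eta)f(x)+\eta\varepsilon x$, where $0<\eta<\frac14$. The regret is still at least $(1-2\eta)\varepsilon>\varepsilon/2$. For given sample sets and $\mathbf a$, the proof evaluates each function at finitely many points, so we may interpolate linearly between them.

### 4.2 The Halving Procedure

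After $m\ge0$ rounds of halving, each WM has $K=2^m$ equal bins.

**Proposition 2** *Suppose each WM is sampled at $0,\frac1K,\frac2K,\dots,1$, where $K$ is a positive integer with $K\ge(n-1)(n-2)$. Then $MR(\mathbf p^*)\le\rho$. In particular, halving achieves $MMR(U)\le\rho$ within $2n(n-1)$ queries per WM.*

**Proof** Fix $\mathbf b\in A$ and $\mathbf v\in U$. The integers $c_i=\lceil Kb_i\rceil$ sum to at most $K+n-1$. Let $c_j$ be the largest. If $c_j\ge n-1$, the others sum to at most $K$. If $c_j\le n-2$, the others sum to at most $(n-1)(n-2)\le K$.

In both cases, setting $p_j=0$ and $p_i=c_i/K\ge b_i$ for $i\ne j$ gives a pointwise allocation. By monotonicity,

$$V(\mathbf b,\mathbf v)\le V(\mathbf p,\mathbf v)+\varepsilon_j\le V(\mathbf p^*,\mathbf v)+\varepsilon.\tag{1}$$

Giving everything to WM 1 is also pointwise, and has value $\varepsilon$. Therefore

$$V(\mathbf b,\mathbf v)\le\varepsilon+\sigma\le V(\mathbf p^*,\mathbf v)+\sigma.\tag{2}$$

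Together these give $MR(\mathbf p^*)\le\rho$.

Halving can stop at $K=1$ when $n=2$, and at some $K<2(n-1)(n-2)$ when $n\ge3$. It has then used $K+1\le2n(n-1)$ samples per WM, counting both endpoints. $\blacksquare$

Propositions 1 and 2 show that the worst-case minimax regret of halving is exactly $\rho$, and that no finite strategy has a better guarantee. The bound $\varepsilon/2$ of [1] is therefore valid for a given vector of gaps if and only if $\sigma\le\varepsilon/2$. In that case it is met by simply giving everything to WM 1.

## 5 The Cost of Elicitation

Footnote 7 of [1] conjectures that halving only certain bins, chosen from the answers so far, reaches the worst-case bound with logarithmically many queries. Proposition 1 rules this out for the printed bound, but the question still makes sense for $\rho$. We show that, in the worst case, equal bins need a quadratic number of queries per WM, selective halving needs only a linear number, and no strategy improves on linear.

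### 5.1 Halving All Bins

The condition on $K$ in Proposition 2 cannot be weakened.

**Proposition 3** *Let $n\ge3$ and $1\le K<(n-1)(n-2)$, and let every gap equal $\varepsilon>0$. There are utility functions whose samples at $0,\frac1K,\dots,1$ give $MMR(U)\ge2\varepsilon$.*

**Proof** Rescale the resource so that the supply is $K$ and the samples lie at the integers. Since $K-1\le n(n-3)$, there are integers $0\le\ell_i\le n-3$ with sum $K-1$. Let $u_i(y)=\varepsilon\,\mathbb 1[y\ge\ell_i+1]$.

Given an allocation $\mathbf a$, put $d_i=a_i-\ell_i$, so that $\sum_i d_i\le1$. Renumber the WMs so that $d_1\le\dots\le d_n$. If $d_1\ge0$, then $d_1+d_2\le2/n<1$. If $d_1<0$, then

$$(n-1)d_2\le1-d_1\le1+\ell_1\le n-2,$$

so $d_2<1$. In either case there are positive numbers $t_1,\dots,t_n$ with sum $1$ such that $t_1>d_1$ and $t_2>d_2$.

The functions $v_i(y)=\varepsilon\,\mathbb 1[y\ge\ell_i+t_i]$ are feasible. Under them, the allocation with shares $\ell_i+t_i$ has value $n\varepsilon$, while $\mathbf a$ gives zero utility to WMs 1 and 2. $\blacksquare$

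### 5.2 Halving Selected Bins

A large share releases more resource when it is removed, so bins far from zero can be wider. *Selective halving* starts from $[0,1]$ and bisects a bin $[\ell,\ell+w]$ whenever

$$2w>\ell^2+n^{-2}.$$

The rule does not depend on the answers, so all queries can be sent at once.

**Proposition 4** *Selective halving makes fewer than $9n$ queries per WM, apart from the two endpoints, and ends with $MR(\mathbf p^*)\le\rho$.*

**Proof** Fix $\mathbf b\in A$ and $\mathbf v\in U$. By monotonicity we may assume $\sum_i b_i=1$, so the largest share $b_j$ is at least $1/n$. Set $p_j=0$, and for $i\ne j$ let $p_i$ be the least sample point that is at least $b_i$. The stopping rule gives $p_i-b_i\le\frac12(b_i^2+n^{-2})$, and hence

$$\sum_{i\ne j}(p_i-b_i)\le\frac12\Big(\sum_i b_i^2+\frac1n\Big)\le\frac12(b_j+b_j)=b_j.$$

Thus $\mathbf p$ is a pointwise allocation, and (1) and (2) hold as before.

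To count queries, write a bin of depth $d\ge0$ as $[kw,(k+1)w]$, with $w=2^{-d}$ and $k\ge0$ an integer. Put $s_d=2^{(d+1)/2}$. The bin is bisected only if $k<s_d$ and $s_d<2n$. Since $2n\le2^n$, fewer than $2n$ depths satisfy the second condition. The number of bisections is therefore at most

$$\sum_{d:\,s_d<2n}(s_d+1)<\frac{2n}{1-2^{-1/2}}+2n<9n.\qquad\blacksquare$$

### 5.3 Arbitrary Strategies

The last bound holds for all sample sets on one fixed instance. It therefore covers adaptive and randomized choices of queries.

**Proposition 5** *Let $u_i(x)=\varepsilon\min\{1,nx/2\}$ for every $i$, with $\varepsilon>0$. If the sample sets contain an average of $q$ points besides $0$ and $1$, then*

$$MMR(U)\ge\varepsilon\Big(\frac{n}{2(q+2)}-1\Big).$$

*In particular, $MMR(U)\le\rho$ requires $q\ge n/4-2$.*

**Proof** Rescale so that the supply is $n$ and $\varepsilon=2$. Then $u_i(y)=\min\{y,2\}$. Fix an allocation $\mathbf a$, and note that $V(\mathbf a,\mathbf u)\le n$.

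Let WM $i$ have $q_i$ interior samples, and put $g_i=1/(q_i+2)$. Each of $(0,1)$ and $(1,2)$ contains at most $q_i+1$ points of $S_i\cup\{a_i\}$. Each therefore contains an open interval of length $g_i$ that avoids this set. Call these the *low* and *high* intervals of WM $i$.

We select one of the two, written $(x_i,x_i+g_i)$, for each WM. Selecting all the low intervals gives $\sum_i x_i<n$, and selecting all the high ones gives $\sum_i x_i\ge n$. Switching one WM from low to high raises the sum by less than $2$. So some selection has

$$n-2<\sum_i x_i<n.$$

Let $v_i$ equal $x_i+g_i$ on the selected interval and equal $u_i$ elsewhere. Then $\mathbf v$ is feasible, and $V(\mathbf a,\mathbf v)=V(\mathbf a,\mathbf u)\le n$. For small $\eta>0$, the shares $x_i+\eta$ form an allocation whose value under $\mathbf v$ is $\sum_i(x_i+g_i)$. By the inequality of arithmetic and harmonic means,

$$MR(\mathbf a)>\sum_i g_i-2\ge\frac{n}{q+2}-2.$$

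Multiplying by $\varepsilon/2$ restores the original scale. The last claim follows because $\rho=\varepsilon$ here. $\blacksquare$

With $O(\log n)$ queries per WM, minimax regret on this instance is $\Omega(\varepsilon n/\log n)$. The conjecture of [1], read as logarithmic in $n$, thus fails even if the target is relaxed to any fixed multiple of the largest gap.

## 6 Concluding Remarks

Halving does reach the best possible worst-case regret within $2n(n-1)$ queries per WM. That regret is $\rho$, which can be twice the value stated in [1]. The lower bound comes from moving a single step, and the upper bound from rounding up every share but the largest. For equal positive gaps, $\Theta(n)$ queries per WM are necessary and sufficient to guarantee this level.

Two questions remain. Propositions 4 and 5 leave the constant in the linear bound between $\frac14$ and $9$. Our proofs also treat only one resource type, and we have not determined the corresponding regret level or query cost for several.

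## References

[1] C. Boutilier, R. Das, J. O. Kephart, G. Tesauro, and W. E. Walsh. Cooperative negotiation in autonomic systems using incremental utility elicitation. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, 2003. arXiv:1212.2443.

[2] S. Dobzinski and N. Nisan. Mechanisms for multi-unit auctions. *Journal of Artificial Intelligence Research*, 37:85–98, 2010. arXiv:1401.3834.

[3] R. Patrascu, C. Boutilier, R. Das, J. O. Kephart, G. Tesauro, and W. E. Walsh. New approaches to optimization and utility elicitation in autonomic computing. In *Proceedings of the AAAI Conference on Artificial Intelligence*, 2005.

[4] S. C. M. ten Eikelder and J. H. M. van Amerongen. Resource allocation problems with expensive function evaluations. arXiv:2106.05099, 2021.
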